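# DP-SLIM: Memory–Error Trade-offs for Select-Join-Aggregate Query Processing with User-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Without privacy, a Select-Join-Aggregate (SJA) query with $d$ groups needs only $d$ counters once its $n$ join tuples are produced as a stream. Under user-level differential privacy (DP), the standard instance-optimal mechanisms keep all the tuples. The recent mechanism DP-S4S keeps a sample of $s$ tuples instead, and pays a sampling error of order $n/\sqrt s$ on a count.

We determine how much error a memory limit forces. Suppose that each tuple has a weight in $[0,1]$, belongs to one group and has at most $l$ owners, and that accuracy is required when no user contributes more than $D\ge1$ in $L_2$ norm. For fixed $l$ and $\varepsilon$, inverse-polynomial $\delta$, polynomial-size domains, $n\ge 2dD$, and $M\ge d\operatorname{polylog}n$ bits of memory, the optimal worst-case $L_2$ error is
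$$\tilde\Theta\Big(\sqrt d\,\big(D+\sqrt{nD/M}\big)\Big).$$
Our mechanism, DP-SLIM, attains this error in one pass over an insertion-only stream. It does not need to know $D$, is private on all inputs, and can answer after every tuple. The lower bound holds even for a single answer and any constant number of passes.

The exponent of the hidden logarithmic factor grows with $l$. For one scalar answer we give a second mechanism without this overhead. It adds a correction term to DP-S4S that cancels the sampling error, and reaches error $\tilde O(D/\varepsilon)$ from a sample of $\tilde O(l^2n/D)$ tuples.

## 1 Introduction

User-level differential privacy protects everything that one person contributes to a database. For an SJA query, these contributions are join tuples. One user may own many tuples, and one tuple may have several owners: a triangle in a social network belongs to three people. R2T [11] for scalar queries and PMSJA [13] for vector queries handle this by *truncation*. They solve an optimization program over the whole join result, and obtain an error governed by the *downward sensitivity* $\mathrm{DS}$, the largest contribution of any user in the data.

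Qiu, Xiao and Yang [24] ask what should be retained from the join when resources are limited. Their mechanism DP-S4S scans the $n$ join tuples, keeps each with probability $q$, and truncates the sample. With $s=qn$ retained tuples, a count has sampling error about $n/\sqrt s$. For constant $\varepsilon$, matching R2T therefore takes about $(n/\mathrm{DS})^2$ tuples, which saves little unless $\mathrm{DS}\gg\sqrt n$. They name streaming data as a topic for future work.

Sampling is only one way to summarize a scan, so we ask the question for all summaries. *How accurate can a user-level private mechanism be if it sees every join tuple but has limited memory?* Any loss is caused by privacy alone, since the exact answer needs only a counter per group.

We answer this question up to polylogarithmic factors, for fixed $\varepsilon$ and a fixed bound $l$ on the owners of a tuple. Table 1 summarizes the results.

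| Mechanism | Memory | Error | Answers |
|---|---|---|---|
| R2T [11], $d=1$ | $n$ | $\mathrm{DS}$ | once |
| PMSJA [13] | $n+d$ | $\sqrt d\,\mathrm{DS}$ | once |
| DP-S4S [24], $d=1$ | $s$ | $\mathrm{DS}+n/\sqrt s$ | once |
| Theorem 3.4, $d=1$ | $s$ (expected) | $\mathrm{DS}+n/s$ | once |
| Theorem 4.4 | $s+d$ | $\sqrt d\,(\mathrm{DS}+\sqrt{n\,\mathrm{DS}/s})$ | at every step |
| Any mechanism (Theorem 5.1) | $s+d$ | at least $\sqrt d\,(\mathrm{DS}+\sqrt{n\,\mathrm{DS}/(s+d)})$ | once |

*Table 1. Counting queries with fixed $l$ and $\varepsilon$, omitting polylogarithmic factors. The last row is a worst-case bound for $n\ge2d\,\mathrm{DS}$.*

Thus the memory-dependent error of sampling can be divided by about $\sqrt{n/\mathrm{DS}}$. In particular, polylogarithmic memory gives a count the accuracy that DP-S4S obtains from $n/\mathrm{DS}$ stored tuples. To match R2T, memory of about $n/\mathrm{DS}$ is necessary and sufficient.

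The main difficulty is shared ownership. Truncating one user changes the contributions of others, and these changes can cascade. We control this in two ways. For scalar queries, we construct online tuple weights whose changes are small in *squared* norm. This is too weak for releasing their sum, but it suffices for cancelling the sampling error. For general queries, we never compute a stable truncation. We show that an unstable sketch-based filter is safe whenever a few user deletions would make the input well behaved, and that this condition has a private test in small memory.

Our results are theoretical. The factor hidden in Theorem 4.4 has the form $(\log n/\varepsilon)^{O(l)}$, and we do not determine the optimal dependence on $\varepsilon$ or $l$.

## 2 Background

Section 2.1 recalls the privacy tools, Section 2.2 defines the problem, and Section 2.3 discusses earlier solutions.

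### 2.1 Differential Privacy

Random variables $Y,Y'$ are *$(\varepsilon,\delta)$-close* if $\Pr[Y\in O]\le e^\varepsilon\Pr[Y'\in O]+\delta$ for every event $O$, and likewise with $Y$ and $Y'$ exchanged. A mechanism is *$(\varepsilon,\delta)$-DP* if its outputs on any two neighboring inputs are $(\varepsilon,\delta)$-close. Parameters add under composition. We assume $\varepsilon\le1$ throughout.

**Lemma 2.1 (Standard mechanisms [16]).**

1. If $|x-x'|\le\Delta$, adding $\operatorname{Lap}(\Delta/\varepsilon)$ makes $x$ and $x'$ $(\varepsilon,0)$-close.
2. If $\|x-x'\|_2\le\Delta$ and $\varepsilon<1$, adding Gaussian noise of standard deviation $\Delta\sqrt{2\ln(1.25/\delta)}/\varepsilon$ to each coordinate makes them $(\varepsilon,\delta)$-close.
3. (Sparse vector.) Let $c_1,c_2,\dots$ have sensitivity 1, and draw $\hat\theta=\theta+\operatorname{Lap}(2/\varepsilon)$ once. Releasing the first $t$ with $c_t+\operatorname{Lap}(4/\varepsilon)\ge\hat\theta$ is $(\varepsilon,0)$-DP.

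**Lemma 2.2 (Generalized exponential mechanism [25]).** Given scores $c_1,\dots,c_H$ with sensitivities $\Delta_1,\dots,\Delta_H$, there is an $(\varepsilon,0)$-DP mechanism whose output $\hat\imath$ satisfies, with probability at least $1-\beta$,
$$c_{\hat\imath}\le\min_i\big\{c_i+O(\Delta_i\ln(H/\beta)/\varepsilon)\big\}.$$

The next fact follows by averaging over the coins.

**Lemma 2.3 (Shared coins).** Fix two inputs, and let $\omega$ be data-independent coins. Suppose that, outside a set of $\omega$ of probability $\eta$, the two outputs conditioned on $\omega$ are $(\varepsilon,\delta)$-close. Then the outputs are $(\varepsilon,\delta+\eta)$-close.

### 2.2 SJA Queries with User-Level DP and Limited Memory

**SJA queries.** The join result is a stream $T$ of $\Gamma$ steps, fixed in advance, where $\Gamma$ is public. Step $t$ is either blank or holds a tuple with

- a nonempty owner set $e_t\subseteq[m]$ of size at most $l$,
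- a group $i_t\in[d]$, and
- a weight $w_t\in[0,1]$.

Blank steps have weight 0. We write $n$ for the number of tuples and $T_{\le t}$ for a prefix. The answer $F(T)\in\mathbb R^d$ lists the total weight of each group. A *counting query* has unit weights, and a *scalar query* has $d=1$.

The *load* $L_u(T)\in\mathbb R^d_{\ge0}$ of user $u$ is the answer restricted to the tuples that $u$ owns. The loads are the rows of the *load matrix* $L(T)$. With $\|\cdot\|$ the $L_2$ norm, define
$$\mathrm{DS}(T)=\max_u\|L_u(T)\|,\qquad \Phi(T)=\sum_u\|L_u(T)\|^2 .$$
Since $\sum_u\|L_u(T)\|\le l\,n$,
$$\Phi(T)\le l\,n\,\mathrm{DS}(T). \tag{1}$$

**User-level DP.** For a set $X$ of users, $T\setminus X$ replaces every tuple that has an owner in $X$ by a blank. Streams $T,T'$ are *neighbors* with *witness* $v$ if $T\setminus\{v\}=T'\setminus\{v\}$. Privacy must hold for all neighbors, however many tuples $v$ owns.

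**Memory.** As in [24], the mechanism runs after the join, so we do not charge for producing the tuples. The adversary sees the outputs but not the memory. With $\beta$ the allowed failure probability, put
$$\Lambda=\ln\frac{8\Gamma mdl}{\varepsilon\delta\beta},\qquad H=\lceil\log_2((l+1)\Gamma)\rceil+1 .$$
Weights have $O(\Lambda)$ bits. In the upper bounds, an identifier or a real number occupies one word. Appendix B.2 shows that $O(\Lambda)$-bit words suffice for Theorem 4.4. The lower bound counts bits.

### 2.3 Existing Solutions

**Truncation [22, 11, 13].** For a scalar query on a set $S$ of tuples and a threshold $\tau$, let
$$\bar F(S,\tau)=\max\Big\{\sum_{t\in S}p_t:\ 0\le p_t\le w_t,\ \sum_{t\in S:\,u\in e_t}p_t\le\tau\ \text{ for all }u\Big\}.$$
Extending or restricting an optimal solution gives
$$0\le\bar F(S,\tau)-\bar F(S\setminus\{v\},\tau)\le\tau. \tag{2}$$
Also $\bar F(S,\tau)=F(S)$ when $\tau\ge\mathrm{DS}(S)$. R2T solves this program on the full join for a range of thresholds. PMSJA uses a quadratically constrained program for vectors.

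**Sampling [18, 24].** S&E truncates the tuples around sampled users, and DP-S4S truncates a sample of tuples. Both rescale an answer computed from the sample alone, so both inherit its variance.

**Private streams [10, 12, 20].** Continual release has been studied for joins, for user-level privacy and for node privacy. The closest design to ours is that of Jain, Smith and Wagaman [20]. They project a graph stream online while a sparse-vector test checks that the projection is safe, in the manner of propose-test-release [14]. Section 4 follows this outline. Their components track the degree of every node, and ours must work from sketches. Stable truncations of graphs are also studied in [9, 1]; the latter leaves hypergraphs open.

**Space lower bounds [17].** Epasto, Lyu and Manurangsi prove polynomial space lower bounds for user-level private distinct counting and related problems. Their insight is that a private algorithm must keep track of over-active users. Section 5 uses the same principle, together with the information-complexity method for set disjointness [3, 21]. To our knowledge, matching memory bounds for SJA queries were not known.

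## 3 DP-SLIM for Scalar Queries

Let $\xi_t\sim\operatorname{Bernoulli}(q)$ be independent coins, one per step, and let $S$ consist of the tuples with $\xi_t=1$. DP-S4S uses $\bar F(S,\tau)$ to estimate $qF(T)$. When nothing is truncated, adding $\sum_t(q-\xi_t)w_t$ would make this estimate exact, and that sum fits in one counter. However, a witness with $\Delta$ unit-weight tuples changes it by about $\sqrt{q\Delta}$, which is not bounded in terms of $\tau$.

Section 3.1 damps this correction so that it becomes stable. Section 3.2 chooses the threshold, and Section 3.3 bounds the error.

### 3.1 Sample, Truncate and Correct

Fix $\tau\ge1$. Algorithm 1 keeps a counter $z_u$ for each owner of a sampled tuple. All other counters are implicitly zero, and $z(e)$ denotes $\sum_{u\in e}z_u$.

> **Algorithm 1: Sample-Truncate-Correct with threshold $\tau$**
>
> 1. Set $\theta\gets2l\tau$, $z\gets0$ and $C\gets0$.
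> 2. For each tuple $t$ in order:
>    - $x_t\gets\min\{1,\max\{0,\,2-z(e_t)/\theta\}\}$.
>    - $C\gets C+(q-\xi_t)w_tx_t$.
>    - If $\xi_t=1$, store $t$ in $S$ and add $w_tx_t$ to $z_u$ for every $u\in e_t$.
> 3. Return $G_\tau(T)=\bar F(S,\tau)+C$.

The update of $z$ is a gradient step on a smooth convex function. Such steps do not increase distances, a fact familiar from the stability analysis of gradient descent [19]. We use the amount by which they *decrease* distances.

**Lemma 3.1 (Stability of the weights).** Run Algorithm 1 with the same coins on $T$ and on $T\setminus\{v\}$, obtaining weights $x_t$ and $x'_t$. Put $x'_t=0$ on the tuples of $v$, and let $y_t=w_t(x_t-x'_t)$. For every outcome of the coins,
$$\sum_t\xi_ty_t^2\le24\,l^2\tau .$$

*Proof.* The counter $z_v$ grows only while $z_v<2\theta$, so it never exceeds $2\theta+1\le3\theta$. Hence
$$\sum_{t:\,v\in e_t}\xi_ty_t^2\le\sum_{t:\,v\in e_t}\xi_ty_t\le3\theta. \tag{3}$$

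Let $h=z-z'$ be the difference of the two counter vectors. A sampled tuple adds $y_t$ to the coordinates of $h$ in $e_t$, and other steps leave $h$ unchanged.

Suppose that $v\notin e_t$. The weight is a nonincreasing, $(1/\theta)$-Lipschitz function of $z(e_t)$, so $(x_t-x_t')h(e_t)\le-\theta(x_t-x_t')^2$. As $w_t\le1$, this gives $y_th(e_t)\le-\theta y_t^2$. Since $\theta\ge l$, the change in $\|h\|^2$ is
$$2y_th(e_t)+|e_t|y_t^2\le-\theta y_t^2. \tag{4}$$

Suppose that $v\in e_t$. Then $\|h\|$ grows by at most $\sqrt l\,y_t$. Let $P_j$ be the sum of these bounds over the first $j$ sampled tuples of $v$. By (4), $\|h\|\le P_{j-1}$ just before the $j$-th such tuple, so that tuple increases $\|h\|^2$ by at most $P_j^2-P_{j-1}^2$. By (3), all increases together are at most $9l\theta^2$.

The quantity $\|h\|^2$ starts at zero and stays nonnegative. Therefore (4) gives $\sum_{t:\,v\notin e_t}\xi_ty_t^2\le9l\theta$. Adding (3), the total is at most $12l\theta=24l^2\tau$. ∎

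Set
$$a=\ln\frac{16Hm}{\delta\beta},\qquad \lambda=\frac1{24l^2},\qquad \tau_0=\frac a\lambda .$$

**Lemma 3.2 (Sensitivity).** For neighbors $T,T'$ and $\tau\ge\tau_0$, we have $|G_\tau(T)-G_\tau(T')|\le6\tau$ with probability at least $1-4e^{-a}$ over the shared coins.

*Proof.* First compare $T$ with $T\setminus\{v\}$. The corrections differ by $\sum_t(q-\xi_t)y_t$, and $y_t$ depends only on earlier coins. By Lemmas A.1 and 3.1, with probability at least $1-2e^{-a}$ this difference is at most $24\lambda l^2\tau+a/\lambda\le2\tau$ in absolute value. With (2), the values of $G_\tau$ differ by at most $3\tau$. The same holds for $T'$ and $T'\setminus\{v\}=T\setminus\{v\}$. ∎

### 3.2 Truncation Threshold Selection

Let $Z_\tau=F(S)-\bar F(S,\tau)$ be the weight truncated from the sample. It also controls the error of the corrected estimate, so the threshold can be chosen from the sample alone.

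**Lemma 3.3 (Error at a fixed threshold).** For $\tau\ge\tau_0$, with probability at least $1-2e^{-a}$,
$$|G_\tau(T)-qF(T)|\le2Z_\tau+\tau .$$

*Proof.* With $y_t=w_t(1-x_t)$,
$$G_\tau(T)-qF(T)=-Z_\tau+\sum_t(\xi_t-q)y_t .$$
If $x_t<1$ then $z(e_t)>2l\tau$, so some owner $u$ of $t$ has $L_u(S)>2\tau$. An optimal truncation removes weight at least $L_u(S)-\tau\ge L_u(S)/2$ from the tuples of each such user. Each removed unit is counted for at most $l$ users. Thus
$$\sum_t\xi_ty_t^2\le\sum_{u:\,L_u(S)>2\tau}L_u(S)\le2lZ_\tau .$$
Lemma A.1 now bounds $|\sum_t(\xi_t-q)y_t|$ by $2l\lambda Z_\tau+\tau_0\le Z_\tau+\tau$. ∎

> **Algorithm 2: DP-SLIM for scalar queries**
>
> 1. Run Algorithm 1 in parallel for $\tau\in\{\tau_0,2\tau_0,\dots,2^{H-1}\tau_0\}$, with the same coins.
> 2. Let $b=\ln(4H/\beta)/\varepsilon$. Select $\hat\tau$ by Lemma 2.2, with budget $\varepsilon/2$, failure probability $\beta/4$, scores $b\tau-\bar F(S,\tau)$ and sensitivities $\tau$.
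> 3. Release $\hat F=\big(G_{\hat\tau}(T)+\operatorname{Lap}(12\hat\tau/\varepsilon)\big)/q$.

### 3.3 Utility Analysis

**Theorem 3.4.** For every $q\in(0,1]$, Algorithm 2 is $(\varepsilon,\delta)$-DP. It makes one pass and stores $O(lH(|S|+1))$ words during it, where $\mathbf E|S|=qn$. It solves linear programs only on $S$. With probability at least $1-\beta$,
$$|\hat F-F(T)|=O\left(\frac{\ln(4H/\beta)}{\varepsilon}\Big(\mathrm{DS}(T)+\frac{l^2\Lambda}{q}\Big)\right).$$

*Proof.* Fix two neighbors. Except with probability $4He^{-a}\le\delta$, the coins satisfy Lemma 3.2 at all thresholds. For such coins, Step 2 costs $\varepsilon/2$ by (2), and Step 3 costs $\varepsilon/2$. Lemma 2.3 gives privacy.

For utility, apply Lemma A.1 with parameter $1/2$ to the weights of each user. Except with probability $2me^{-a}\le\beta/8$, we get $\mathrm{DS}(S)\le2q\,\mathrm{DS}(T)+4a$. The largest candidate exceeds $\Gamma$, so some candidate $\tau^*$ has $Z_{\tau^*}=0$ and $\tau^*=O(q\,\mathrm{DS}(T)+\tau_0)$.

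Except with probability $\beta/4$, Lemma 2.2 gives $Z_{\hat\tau}+b\hat\tau=O(b\tau^*)$. Except with probability $\beta/8$, Lemma 3.3 holds at all thresholds. Except with probability $\beta/4$, the Laplace noise has magnitude at most $12b\hat\tau$. The error is then at most $(2Z_{\hat\tau}+\hat\tau+12b\hat\tau)/q=O(b\tau^*/q)$. ∎

**Comparison with DP-S4S.** Both mechanisms scan the join once and solve the same kind of program on the same sample. The term $\sqrt{n/q}$ in the error of DP-S4S is replaced by $\tilde O(l^2/(\varepsilon q))$, which depends on the data size only logarithmically. If $\mathrm{DS}=\sqrt n$ and $l,\varepsilon$ are fixed, a sample of $\tilde O(\sqrt n)$ tuples matches the error bound of R2T. DP-S4S needs $\tilde\Omega(n)$ tuples for such a count.

**Remark.** A standard step gives pure DP (see, e.g., [5]). Take $\delta=\varepsilon\beta/(\Gamma+1)$, round the output into $\{0,\dots,\Gamma\}$, and replace it by a uniform value with probability $\beta$. Every output now has probability at least $\delta/\varepsilon$, so probability ratios are at most $e^\varepsilon+\varepsilon\le e^{2\varepsilon}$.

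## 4 DP-SLIM for Vector Queries

We now allow any $d$, memory far below $n/\mathrm{DS}$, and an answer at every step. For an integer $s\ge1$, define
$$g_u(T)=\|L_u(T)\|^2+\Phi(T)/s,\qquad \|T\|_s=\max_u\sqrt{g_u(T)}=\sqrt{\mathrm{DS}(T)^2+\Phi(T)/s}.$$
Both $\sqrt{g_u}$ and $\|\cdot\|_s$ are norms of the load matrix, and they are monotone on nonnegative matrices. Our target error is $\tilde O(\sqrt d\,\|T\|_s)$. This norm arises because it can be estimated in small memory, by placing AMS sketches [2] in the cells of a Count-Min table [8].

**Lemma 4.1 (Load sketch).** There is a sketch of *width* $s$, occupying $O(s\log^2(2\Gamma l/\eta))$ words, with the following property. For any stream chosen independently of its coins, with probability at least $1-\eta$, after every tuple $t$ it returns for each $u\in e_t$ an estimate with
$$g_u(T_{\le t})/2\le\hat g_u\le6\,g_u(T_{\le t}).$$

The proof is in Appendix B.1.

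**Challenges.** When $l=1$, one can hash the users into buckets and privately average the bucket totals, as in subsample-and-aggregate [23]. When $l\ge2$, a single user can affect every bucket through shared tuples. We therefore remove heavy users as the sketch finds them. This raises two problems. The set of removed users can differ arbitrarily between neighbors, and the number of removals is too unstable to serve as a private safety test. Sections 4.1 and 4.2 address these in turn.

Call $T$ *$(k,\sigma)$-repairable* if some set $X$ of at most $k$ users has $\|T\setminus X\|_s\le\sigma$. By monotonicity, every prefix of such a stream is $(k,\sigma)$-repairable, and every neighbor is $(k+1,\sigma)$-repairable.

### 4.1 Filtering Heavy Users

The input of the sketch will depend on its own earlier estimates. To restore independence we read a new copy after each decision, which is the sketch-switching method of [4].

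> **Algorithm 3: Filter$(k,\sigma,\eta)$, for $\sigma\ge1$**
>
> 1. Set $K\gets200\,lk^2$, $\Theta\gets5\sigma$ and $B\gets\varnothing$. Create $K+1$ independent load sketches of width $s+K$ and failure probability $\eta/(K+1)$. The first is active.
> 2. For each tuple $t$, reject it if $e_t\cap B\neq\varnothing$ or $|B|>K$. Otherwise:
>    - Accept $t$ and insert it into all the sketches.
>    - Add to $B$ every $u\in e_t$ for which the active sketch reports $\hat g_u>\Theta^2$.
>    - If $B$ grew, activate the next sketch.

**Lemma 4.2 (Filter).** Let $T$ be $(k,\sigma)$-repairable, and let $A$ be the stream of accepted tuples. With probability at least $1-\eta$:

1. $\mathrm{DS}(A)\le10\sigma$;
2. $|B|\le K$;
3. $A$ contains every tuple that has no owner in $B$.

*Proof.* In this proof $g_u$ is defined with width $s+K$, which only makes it smaller.

Consider one copy, and condition on the coins of all earlier copies. They determine when it becomes active, and the values of $A$ and $B$ at that time. Form the stream consisting of this $A$, followed by all later tuples with no owner in this $B$. That stream is independent of the copy, and it agrees with the copy's real input for as long as the copy is active. By Lemma 4.1 and a union bound, all estimates that are read are valid with probability at least $1-\eta$. Assume this event.

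A user not in $B$ has accepted load of norm at most $\sqrt2\,\Theta$. One tuple adds at most 1, so $\mathrm{DS}(A)\le2\Theta$. This is (1).

Let $X$ be a repair set. Split $A$ into $A_0$, the tuples with no owner in $X$, and the rest, $A_1$. For $x\in X$, let $A^x$ be the accepted tuples owned by $x$. In column $i$ of $L(A^x)$, each entry is at most $L_x(A)_i$, and the entries sum to at most $l\,L_x(A)_i$. Hence $\Phi(A^x)\le l\|L_x(A)\|^2\le4l\Theta^2$. Monotonicity and the triangle inequality for $\sqrt\Phi$ give
$$\Phi(A_1)\le4lk^2\Theta^2=K\Theta^2/50. \tag{5}$$

Each $u\in B$ has $\sqrt{g_u(A)}>\Theta/\sqrt6>2\Theta/5$, while $\sqrt{g_u(A_0)}\le\sigma=\Theta/5$. Therefore $g_u(A_1)>\Theta^2/25$. By (5), $\Phi(A_1)/(s+K)\le\Theta^2/50$, and so
$$\|L_u(A_1)\|^2>\Theta^2/50 .$$
Summing over $u\in B$ and using (5) again proves (2). The rule $|B|>K$ thus never applies, which proves (3). ∎

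Any two runs with these three properties accept nearly the same total. A tuple accepted by only one of them has an owner in the short list of the other, and no user has a large accepted load. The two lists need not be related at all.

### 4.2 Testing Repairability

Let $\pi$ assign users to $R$ parts at random. Let $T^{(j)}$ keep the tuples whose owners *all* lie in part $j$. A user affects only one of these streams, so counting the parts that look heavy has sensitivity 1, however unstable the sketches are.

Most shared tuples belong to no part. The next lemma shows that the parts nevertheless certify the whole stream. Its proof conditions a random set on a monotone event, in the spirit of the proof of the hypergraph container lemma in [6].

**Lemma 4.3 (Random parts certify repairability).** Let $J=\lfloor8R^l\ln(1/\eta)\rfloor+1$ and $k=lJ$. Let $\pi:[m]\to[R]$ be $k$-wise independent with uniform values. If
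$$\Pr\big[\|T^{(j)}\|_s\le\theta\big]\ge\eta$$
for some $j$, then $T$ is $(k,2R^l\theta)$-repairable.

*Proof.* Let $\mu$ be the law of $\pi$ conditioned on this event. Its relative entropy from the original law is at most $\ln(1/\eta)$.

For a nonempty set $e$ of at most $l$ users, let $I_e$ indicate that $\pi$ maps all of $e$ to $j$. Its original mean is $p_e=R^{-|e|}$. Call $e$ *deficient* if $\mathbf E_\mu I_e<p_e/2$.

Suppose there were $J$ disjoint deficient sets. Their indicators are independent under the original law, because they involve at most $k$ users. Relative entropy from a product law is at least the sum of the marginal relative entropies. For Bernoulli means $p'\le p$, the relative entropy is at least $(p-p')^2/(2p)$. Each of the $J$ indicators therefore contributes at least $p_e/8\ge R^{-l}/8$. By data processing, $JR^{-l}/8\le\ln(1/\eta)$, contrary to the choice of $J$.

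Let $X$ be the union of a maximal family of disjoint deficient sets. Then $|X|\le k$, and no tuple of $T\setminus X$ has a deficient owner set. Each such tuple lies in $T^{(j)}$ with $\mu$-probability at least $R^{-l}/2$. Hence, entry by entry,
$$L(T\setminus X)\le2R^l\,\mathbf E_\mu L(T^{(j)}).$$
Monotonicity and convexity of the norm give $\|T\setminus X\|_s\le2R^l\,\mathbf E_\mu\|T^{(j)}\|_s\le2R^l\theta$. ∎

When $R$ is a power of two, $\pi$ can be stored in $O(k)$ words as a random polynomial over a binary field.

### 4.3 The Complete Mechanism

Set $\varepsilon_0=\varepsilon/(2H)$ and $\gamma=\delta\beta/(10H)$. Let $R$ be the least power of two that is at least $(16/\varepsilon_0)\ln((\Gamma+1)/\gamma)$. Put $\eta=\gamma/R$, take $k$ from Lemma 4.3, and let $K=200\,l(k+1)^2$.

> **Algorithm 4: DP-SLIM for vector queries**
>
> For each $\tau\in\{1,2,\dots,2^{H-1}\}$, put $\sigma=10R^l\tau$ and run the following three components in parallel, with independent coins.
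>
> 1. **Test.** Draw $\pi$. Feed each $T^{(j)}$ to its own load sketch of width $s$ and failure probability $\eta$. Part $j$ raises a permanent alarm once an estimate exceeds $6\tau^2$. Let $c_t$ count the alarms after step $t$. Run the sparse vector mechanism on $(c_t)$ with threshold $R/2$ and budget $\varepsilon_0$. Let $\zeta$ be its stopping time, or $\Gamma+1$ if it never stops.
> 2. **Filter.** Run Filter$(k+1,\sigma,\eta)$ on $T$.
> 3. **Release.** For each dyadic time interval, add Gaussian noise to the group totals of the accepted tuples. Calibrate it to $(\varepsilon_0,\gamma)$ and $\Delta=10\sigma(K+1)\sqrt{2H}$. At each step $t<\zeta$, report the sum over the at most $H$ dyadic intervals that partition $[1,t]$.
>
> At step $t$, output the report $\hat F_t$ of the smallest $\tau$ whose test has not stopped, or zero if there is none.

Component 3 is the binary tree mechanism [15, 7]. It holds $O(H)$ vectors at a time.

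**Theorem 4.4.** For every $s\ge1$, Algorithm 4 is $(\varepsilon,\delta)$-DP for its entire output sequence. It makes one pass and uses $(s+d)(\Lambda/\varepsilon)^{O(l)}$ words on every input. With probability at least $1-\beta$, for all $t$ simultaneously,
$$\|\hat F_t-F(T_{\le t})\|\le(\Lambda/\varepsilon)^{O(l)}\,\sqrt d\,\Big(1+\mathrm{DS}(T_{\le t})+\sqrt{\Phi(T_{\le t})/s}\Big).$$

*Proof.* We have $R=O(\Lambda^2/\varepsilon)$, so $k$, $K$ and $\sigma/\tau$ are all $(\Lambda/\varepsilon)^{O(l)}$. Each threshold stores $R+K+1$ sketches of width at most $s+K$, the function $\pi$, the list $B$, and $O(dH)$ further numbers. This gives the memory bound.

Fix $T$ and $\tau$. Let $t^*$ be the first time at which the prefix of $T$ is not $(k,\sigma)$-repairable, or $\Gamma+1$ if there is none. This time does not depend on any coins.

*The test stops in time.* Except with probability $\gamma$, all $\Gamma+1$ Laplace variables have magnitude below $R/4$. The test then continues whenever $c_t=0$ and stops whenever $c_t=R$. Except with a further probability $R\eta=\gamma$, all its sketches are valid.

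Suppose $t^*\le\Gamma$. By Lemma 4.3 with $\theta=5\tau$, except with probability $R\eta=\gamma$, every part has $\|T^{(j)}_{\le t^*}\|_s>5\tau$. In each part, either $\mathrm{DS}^2$ or $\Phi/s$ then exceeds $12\tau^2$. In the first case an alarm is raised by the last tuple of the heaviest user, and in the second by the last tuple of the part. So $c_{t^*}=R$, and
$$\Pr[\zeta>t^*]\le3\gamma. \tag{6}$$

*Reports before $t^*$ are private.* Let $T'$ be a neighbor with witness $v$, and restrict both streams to the steps before $t^*$. Both restrictions are $(k+1,\sigma)$-repairable. Except with probability $2\gamma$, Lemma 4.2 holds for both runs, with results $(A,B)$ and $(A',B')$.

Let $a_t,a'_t\in\mathbb R^d_{\ge0}$ be the contributions accepted at step $t$. Put $(b_t,b_t')=(a_t,a'_t)$ if $a_t\ne a'_t$, and $(b_t,b'_t)=(0,0)$ otherwise. If $b_t\neq0$, then tuple $t$ of $T$ has an owner in $B'\cup\{v\}$, since otherwise it would also occur in $T'$ and be accepted there. Hence
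$$\Big\|\sum_tb_t\Big\|\le\sum_{u\in B'\cup\{v\}}\|L_u(A)\|\le10\sigma(K+1),$$
and the same bound holds for $b'$. All these vectors are nonnegative, so for the disjoint intervals $I$ of one dyadic level,
$$\sum_I\Big\|\sum_{t\in I}(a_t-a_t')\Big\|^2\le\sum_I\Big(\Big\|\sum_{t\in I}b_t\Big\|^2+\Big\|\sum_{t\in I}b'_t\Big\|^2\Big)\le\Big\|\sum_tb_t\Big\|^2+\Big\|\sum_tb'_t\Big\|^2 .$$
Over all levels, the interval totals differ by at most $\Delta$ in $L_2$ norm. Let $Y,Y'$ be the sequences of noisy prefix sums for $t<t^*$, computed without regard to the test. By Lemmas 2.1 and 2.3, they are $(\varepsilon_0,3\gamma)$-close.

*Combining the two.* For fixed $\pi$ and fixed sketch coins, only part $\pi(v)$ differs between $T$ and $T'$. Thus $|c_t-c_t'|\le1$, and $\zeta,\zeta'$ are $(\varepsilon_0,0)$-close. They are independent of $Y,Y'$. When $\zeta\le t^*$, the output $\mathcal M_\tau(T)$ at this threshold is a fixed function $\psi(\zeta,Y)$. The same function gives $\mathcal M_\tau(T')$ when $\zeta'\le t^*$. Using (6), then replacing $Y$ by $Y'$ and $\zeta$ by $\zeta'$,
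$$\begin{aligned}
\Pr[\mathcal M_\tau(T)\in O]&\le3\gamma+\Pr[\zeta\le t^*,\ \psi(\zeta,Y)\in O]\\
&\le6\gamma+e^{2\varepsilon_0}\Pr[\zeta'\le t^*,\ \psi(\zeta',Y')\in O]\\
&\le6\gamma+e^{2\varepsilon_0}\Pr[\mathcal M_\tau(T')\in O].
\end{aligned}$$
The ordered pair $T,T'$ was arbitrary. Composition over the $H$ thresholds proves $(\varepsilon,\delta)$-DP.

*Utility.* Except with probability $4H\gamma\le\beta/2$, the three events behind (6) and the conclusion of Lemma 4.2 hold for $T$ at every threshold. Fix $t$. If $\tau\ge\|T_{\le t}\|_s$, no part has raised an alarm by time $t$, so that test has not stopped. Such a candidate exists because $\|T\|_s\le(l+1)\Gamma$. The threshold used at time $t$ therefore satisfies
$$\tau\le2\max\{1,\|T_{\le t}\|_s\}.$$
For this threshold, $t<\zeta\le t^*$. Every rejected tuple then belongs to one of at most $K$ users, so the bias is at most $K\,\mathrm{DS}(T_{\le t})$.

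Except with probability $\beta/2$, every Gaussian coordinate drawn by the algorithm is within $O(\sqrt\Lambda)$ standard deviations of zero. The noise in the report is then at most $O(H\sqrt d\,\Delta\Lambda/\varepsilon_0)=(\Lambda/\varepsilon)^{O(l)}\sqrt d\,\tau$. ∎

**Discussion.** The error adapts to the second moment $\Phi$ of the contributions, which can be far below the bound (1). Algorithm 4 solves no optimization program and needs no prior bound on contributions.

## 5 Lower Bound

Privacy forces a mechanism to ignore a user whose contribution is much larger than its error. Comparing its output with the exact count therefore detects such a user. We show that this detection is expensive, and that its cost adds up over the groups.

The mechanism may read the step number and an unlimited random tape for free. Its answer is a function of its final memory state and that tape. A mechanism that receives the tuples without blanks is a special case.

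**Theorem 5.1.** Let $\varepsilon\le1$ and $\delta\le1/20$. Let $D\ge1$ be an integer, $n\ge2dD$, $m\ge n$ and $\Gamma\ge n^2$. Consider an $(\varepsilon,\delta)$-DP mechanism for counting queries that makes $p$ passes with $M$ bits of memory. Suppose its $L_2$ error is at most $E$ with probability at least $19/20$ on every stream with at most $n$ tuples, one owner per tuple, and $\mathrm{DS}\le D$. Then, with $M'=pM+d\log_2(n+1)$,
$$E\ge\frac{\sqrt d}{20}\max\Big\{D,\ \sqrt{\frac{nD}{512M'}}\Big\}.$$

*Proof.* Take $N=d\lfloor n/(2dD)\rfloor\ge n/(4D)$ users. Divide them equally among the groups, and write $i(u)$ for the group of $u$. Let $r\ge2$ be the largest power of two with $32r^2M'<N$, or let $r=1$ if there is none. In both cases $128r^2M'\ge N$. It therefore suffices to prove $E\ge\sqrt d\,rD/20$. Assume the contrary.

*The input distribution.* The stream has $r$ consecutive blocks, one for each of $r$ players. Each block reserves $D$ steps for every user. If a player *holds* $u$, these steps contain tuples owned by $u$ in group $i(u)$, and otherwise they are blank. This uses $rND\le n^2$ steps.

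Independently for each $u$, draw a uniform player $V_u$ and a uniform bit $X_u$. Player $V_u$ holds $u$ if $X_u=1$, and no other player does. Call this distribution $\nu$. All its streams satisfy the accuracy assumptions.

For $Q\subseteq[r]$, let $\nu_u^Q$ be $\nu$ modified so that exactly the players in $Q$ hold $u$. These streams have at most $(N+r)D\le n$ tuples.

*Privacy exposes a heavy user.* Let $W_i$ be the event $|\hat F_i-F(T)_i|\ge rD/2$. When the error is at most $E$, at most $4E^2/(rD)^2\le d/100$ of these events occur. So the average of $\Pr_\nu[W_i]$ over $i$ is at most $0.06$.

Let $p_u$ be the probability of $W_{i(u)}$ under $\nu_u^\varnothing$. This distribution is $\nu$ conditioned on $X_u=0$, so the average of $p_u$ is at most $0.12$.

Draw $T$ from $\nu_u^{[r]}$. Its neighbor $T\setminus\{u\}$ has law $\nu_u^\varnothing$, and a count smaller by $rD$ in group $i(u)$. By privacy, with probability at least $1-e\,p_u-\delta$, the output on $T$ in that group is at distance less than $rD/2$ from the smaller count. In that case $W_{i(u)}$ occurs. Hence
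$$\frac1N\sum_u\Big(\Pr_{\nu_u^{[r]}}[W_{i(u)}]-\Pr_{\nu_u^\varnothing}[W_{i(u)}]\Big)\ge1-0.12(e+1)-0.05>\frac12. \tag{7}$$

If $r=1$, then $\nu_u^{[r]}$ is $\nu$ conditioned on $X_u=1$. The left side of (7) is then at most $0.12$, a contradiction. So let $r\ge2$.

*Exposure needs memory.* The players simulate the mechanism, each publishing the memory state at the end of its block in every pass. Each also publishes the $d$ exact counts of its block. The transcript $\Pi$ has entropy at most $rM'$ bits. Together with the random tape $\omega$, it determines every event $W_i$.

Fix $u$, $\omega$ and $(V_{u'})_{u'\ne u}$. Each remaining bit $X_{u'}$ is now a private coin of player $V_{u'}$. We thus have a private-coin protocol in which each player's input says whether it holds $u$. Let $P^Q$ be its transcript law when the holders are $Q$, and let $\mathsf h$ denote Hellinger distance. Lemmas A.2 and A.3 give
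$$I(X_u;\Pi\mid V,\omega)\ge\frac1r\,\mathbf E\sum_{j=1}^r\mathsf h^2(P^\varnothing,P^{\{j\}})\ge\frac1{4r}\,\mathbf E\,\mathsf h^2(P^\varnothing,P^{[r]})\ge\frac1{8r}\,\mathbf E\,\mathrm{TV}(P^\varnothing,P^{[r]})^2,$$
where the expectations are over the fixed variables. By (7), the total variation distance exceeds $1/2$ on average over these variables and $u$. By Jensen's inequality, its square exceeds $1/4$ on average.

The bits $X_u$ are independent given $(V,\omega)$, so
$$rM'\ge I(X;\Pi\mid V,\omega)\ge\sum_uI(X_u;\Pi\mid V,\omega)\ge\frac N{32r}.$$
This contradicts $32r^2M'<N$. ∎

Combining Theorem 4.4, inequality (1), Appendix B.2 and Theorem 5.1 gives the trade-off.

**Corollary 5.2.** Fix $l$, $\varepsilon\le1$ and the number of passes. Let $\Gamma\ge n^2$, $m\ge n$ and $1/\delta\ge20$ be bounded by a fixed polynomial in $n$. Let $D\ge1$ be an integer with $n\ge2dD$. There is a constant $c$ such that the following holds for all $M\ge d\log^cn$ and all sufficiently large $n$. Among $(\varepsilon,\delta)$-DP mechanisms with $M$ bits of memory, the least error that can be guaranteed with probability $19/20$ on all streams with at most $n$ tuples and $\mathrm{DS}\le D$ is
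$$\sqrt d\,\big(D+\sqrt{nD/M}\big),$$
up to factors polylogarithmic in $n$. This holds both for a single answer and, in one pass, for an answer at every step.

## 6 Conclusion

For fixed $l$ and $\varepsilon$, we have determined the worst-case memory–error trade-off for user-level private SJA queries up to polylogarithmic factors, in the range of Corollary 5.2. The sampling error $n/\sqrt s$ is avoidable. What remains is the cost of detecting heavy users, about $\sqrt{n\,\mathrm{DS}/s}$ per group. Shared ownership and continual release raise this cost by at most polylogarithmic factors.

The optimal dependence on $\varepsilon$ remains open, as does a version of Theorem 4.4 with overhead polynomial in $l$. Both mechanisms rely on tuples only being inserted, so deletions may have a different trade-off.

## A Useful Lemmas

The first lemma is a standard exponential supermartingale bound.

**Lemma A.1.** Let $\xi_1,\dots,\xi_\Gamma$ be independent $\operatorname{Bernoulli}(q)$ variables, and let $y_t\in[-1,1]$ be a function of $\xi_1,\dots,\xi_{t-1}$. For $0<\lambda\le1/2$ and $a>0$, with probability at least $1-2e^{-a}$,
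$$\Big|\sum_t(\xi_t-q)y_t\Big|\le\lambda\sum_t\xi_ty_t^2+\frac a\lambda .$$

*Proof.* We have $e^{x-x^2}\le1+x$ for $x\ge-1/2$. Conditionally on the past,
$$\mathbf E\exp(\lambda\xi_ty_t-\lambda^2\xi_ty_t^2)\le1+\lambda qy_t\le e^{\lambda qy_t}.$$
So $\exp\big(\lambda\sum_t(\xi_t-q)y_t-\lambda^2\sum_t\xi_ty_t^2\big)$ has mean at most 1. Apply Markov's inequality, and repeat with $-y$. ∎

Let $\mathsf h^2(P,P')=\frac12\|\sqrt P-\sqrt{P'}\|^2$.

**Lemma A.2 (see [3]).** We have $\mathsf h^2(P,P')\ge\mathrm{TV}(P,P')^2/2$. If $X$ is a uniform bit and $\Pi\sim P_X$, then $I(X;\Pi)\ge\mathsf h^2(P_0,P_1)$, with information measured in bits.

**Lemma A.3 (Jayram [21]).** Consider a private-coin blackboard protocol for $r=2^b$ players with one input bit each. Let $P^Q$ be the transcript law when exactly the players in $Q$ hold a 1. Then
$$\sum_{j=1}^r\mathsf h^2(P^\varnothing,P^{\{j\}})\ge\mathsf h^2(P^\varnothing,P^{[r]})\prod_{i=1}^b(1-2^{-i})\ge\tfrac14\,\mathsf h^2(P^\varnothing,P^{[r]}).$$

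## B Proofs

### B.1 Proof of Lemma 4.1

An AMS sketch [2] estimates the squared norm of a vector within a factor $1\pm1/2$, except with probability $\eta'$. It uses $O(\log(1/\eta'))$ words, including its seeds.

Draw $\rho=\lceil\log_2(2\Gamma l/\eta)\rceil$ independent universal hash functions from $[m]$ to $[s]$. For each function and each bucket, keep an AMS sketch of the entries of the load matrix in the rows hashed to that bucket. Keep one more for the whole matrix, giving an estimate $\hat\Phi$. Take $\eta'=\eta/(2\Gamma l(\rho+1))$. Define $\hat g_u$ as $\hat\Phi/s$ plus the smallest estimate among the $\rho$ buckets that contain $u$.

Fix a step and an owner $u$. Every bucket containing $u$ has squared norm at least $\|L_u\|^2$, and the expected excess is at most $\Phi/s$. By Markov's inequality, except with probability $2^{-\rho}$, one of these buckets has excess at most $2\Phi/s$. If the $\rho+1$ AMS estimates are also valid, then
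$$\tfrac12g_u\le\hat g_u\le\tfrac32\big(\|L_u\|^2+3\Phi/s\big)\le6g_u .$$
A union bound over the at most $\Gamma l$ queries completes the proof. ∎

### B.2 Word Size in Algorithm 4

Identifiers, hash coefficients, sketch counters and exact interval totals have $O(\Lambda)$ bits. Only two kinds of noisy values are kept from one step to the next.

Noisy interval totals can be rounded to integers and clipped to $[0,\Gamma]$. This is post-processing, and it adds at most 1 to the error of each stored coordinate.

The threshold noise of the sparse vector mechanism can be rounded down to an integer. Its privacy proof only shifts that noise by 1, and our stopping claims still hold because $R/4$ is an integer. If the value lies outside $[-R,R]$, the test stops immediately. This event has probability at most $\gamma$ and is already excluded in the utility analysis. It raises the additive privacy parameter of one threshold from $6\gamma$ to at most $6\gamma+(1+e^{2\varepsilon_0})\gamma\le10\gamma$, and $10H\gamma\le\delta$. ∎
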